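# The depth of spurious solutions in long-horizon optimal control: A topological dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**—A local search method can leave a spurious solution of an optimal control problem only by first raising the cost. We determine when the required increase, called the depth, is bounded independently of the horizon. We consider deterministic discrete-time systems on a compact state space, under three steering assumptions. These hold for point robots among smooth obstacles, bracket-generating driftless systems on closed manifolds, and double integrators on tori. The stage costs may be nonconvex, but their size and their total variation in time are bounded. We prove that the one-shot optimization has uniformly bounded depth if and only if the fundamental group of the state space is virtually nilpotent. If this group maps onto a free group of rank two, as for a planar region with two obstacles, a time-invariant cost produces a depth linear in the horizon. The sub-problems of exact dynamic programming have bounded barriers for every topology. On finite roadmaps, the Metropolis algorithm is near-optimal per stage after polynomially many iterations in the virtually nilpotent case, and can need exponentially many in the free case.

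## I. Introduction

A finite-horizon optimal control problem can be solved stage by stage, using dynamic programming (DP) [1], or all at once, using a one-shot optimization over the input sequence. In practice, both approaches rely on local search. Kim, Ding, Bi, and Lavaei [2], extending [3], compared the two landscapes. For deterministic problems, they showed that the two approaches have the same local solutions under regularity conditions. They also proposed the number of spurious (non-global) local minima as a measure of complexity.

Much of the theory of local search in control identifies problems for which this number is zero [4]–[6]. Outside those classes, it can easily be exponential in the horizon, even for an easy problem. Randomized trajectory optimizers, such as [7], [8], are designed to leave local minima. For such methods, an important quantity is how far the cost must rise before it can fall to its optimal value. On finite landscapes, this *depth* determines which cooling schedules make simulated annealing converge [9].

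For a controllable system, the barriers inside a sub-problem of exact DP do not grow with the horizon. This leads to the following question: *For which systems is the depth of the one-shot optimization also independent of the horizon?* Under the assumptions of this paper, the answer depends only on the fundamental group of the state space.

It is well known that homotopy classes separate trajectories whose two endpoints are fixed [10], and that fundamental groups can force deep local minima of geometric functionals [11]. Our terminal state is free, so homotopy classes do not disconnect the feasible set. The closest work we know concerns spin chains that evolve by local word rewriting [12]–[14]. When such a chain is free at one end, [13], [14] prove exponentially slow relaxation at infinite temperature for tree-like and hyperbolic constraints. Our Theorem 3 uses the same kind of tree bottleneck. Those works involve no cost function. To our knowledge, the characterization in Theorems 1 and 2 and the polynomial bound in Theorem 4 are new. Their proofs draw on commutator collection in nilpotent groups [15], switching elements in groups with infinite conjugacy classes [16], and canonical paths [17], [18].

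**Contribution and Outline.** We study three versions of the problem.

1. In Section II, we consider the *one-shot optimization* with bounded costs of bounded variation in time. Under Assumptions 1–3, its depth is uniformly bounded exactly when the fundamental group is virtually nilpotent. A free quotient of rank two forces linear depth for some time-invariant cost.

2. In Section III, we consider *feedback policies*. The backward sweep of DP has a bounded barrier for every topology, provided that discontinuous policies are allowed. No continuous policy parameterization removes the linear barrier.

3. In Section IV, we consider *finite roadmaps* and derive polynomial and exponential bounds for the Metropolis algorithm.

Section V concludes the paper, and Table I lists the main results.

**Table I.** Theorems, assumptions, and results.

| Theorem | System | Fundamental group | Costs | Result |
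|---|---|---|---|---|
| 1 | Assumptions 1, 2 | virtually nilpotent | all of bounded norm (1) | bounded depth |
| 2 | Assumption 3 | not virtually nilpotent | some of bounded norm (1) | unbounded depth |
| 3 | Assumption 1 | maps onto $\mathbb F_2$ | one time-invariant | linear depth |
| 4 | roadmap | virtually nilpotent | all of bounded norm (1) | polynomial time |
| 5 | roadmap | maps onto $\mathbb F_2$ | one time-invariant | exponential time from some start |

**Notation.** A group is *virtually nilpotent* if it has a nilpotent subgroup of finite index. Finite groups and abelian groups are examples. The free group of rank two is $\mathbb F_2$, and the identity of a group is $1$. Products and inverses of subsets of a group are taken elementwise. Concatenation of trajectories is written as a product.

## II. One-Shot Problem

### A. Problem Formulation

The state space $(X,d)$ is a compact, connected, locally contractible length space, such as a Riemannian manifold with boundary or a finite polyhedron. Let $E\subseteq X\times\mathbb R^M$ be the compact set of admissible pairs $e=(x,u)$, called *steps*. The dynamics $f:E\to X$ are continuous.

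Each step has an *arc* in $X$ from $x$ to $f(x,u)$, which depends continuously on the step. For a sampled system, this is the motion between two samples. We fix a state $x^*$ and assume that it has a *rest step* $o$, whose arc is constant.

A *trajectory* is a finite sequence of steps, each starting where the previous one ends. Let $\Omega_n$ be the set of $n$-step trajectories from a given $x_0$. For continuous costs, the one-shot optimization is

$$
C^*=\min_{v\in\Omega_n} C(v),\qquad C(v)=\sum_{k=0}^{n-1}c_k(x_k,u_k)+c_n(x_n). \tag{P}
$$

We measure the costs by

$$
\|c\|=\max_{0\le k\le n}\|c_k\|_\infty+\sum_{k=0}^{n-2}\|c_{k+1}-c_k\|_\infty. \tag{1}
$$

For time-invariant or discounted costs, this norm is bounded independently of $n$.

**Definition 1 (depth).** A *deformation* is a continuous path of trajectories of a fixed length. The *escape level* $\lambda(a)$ of $a\in\Omega_n$ is the infimum of $\max_s C(v^s)$ over all deformations $(v^s)$ in $\Omega_n$ from $a$ to a global minimizer. The *depth* of (P) is

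$$
\mathcal D=\sup_{a\in\Omega_n}\{\lambda(a)-C(a)\}.
$$

**Remark 1.** Suppose that $\Omega_n$ is locally path-connected, as when the only constraint is a convex action space. If $\lambda(a)>C(a)$, minimize $C$ over the component of $\{C<\lambda(a)\}$ that contains $a$. This gives a spurious local minimizer with the same escape level and no larger cost. Thus, $\mathcal D$ measures the depth of spurious local minimizers.

Two trajectories with the same endpoints are *homotopic* if their concatenated arcs are homotopic in $X$ with fixed endpoints. We write $v\simeq v'$ for the stronger property that a deformation with fixed endpoints joins them. Let $\Gamma=\pi_1(X,x^*)$. A *loop* is a trajectory from $x^*$ to $x^*$.

**Assumption 1 (controllability).** For some $m$, every state can be steered to $x^*$ in $m$ steps and reached from $x^*$ in $m$ steps. Every element of $\Gamma$ is the class of a loop.

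**Assumption 2 (spare time).** For every $\ell$, there is $W(\ell)$ with the following property. If $v,v'$ are homotopic, have a common length of at least $W(\ell)$, and each have at most $\ell$ steps other than $o$, then $v\simeq v'$.

Let $\tilde X$ be the universal cover, with the lifted length metric. The group $\Gamma$ is finitely generated and acts on $\tilde X$ freely, properly, and by isometries. The *size* $|e|$ of a step is the distance between the endpoints of a lift of its arc.

**Assumption 3 (slow motion).** For every $h\in\Gamma$, there is $\kappa$ such that, for all large $T$, some $T$-step loop of class $h$ has all its steps of size at most $\kappa/T$.

These assumptions do not involve the costs. They are verified for three families of systems in Section II-E.

Set $\Delta=\operatorname{diam}X$ and $L=\max_{e\in E}|e|$, and fix a lift $z^*$ of $x^*$. For $z\in\tilde X$, choose $[z]\in\Gamma$ so that $[z]z^*$ is a point of $\Gamma z^*$ nearest to $z$. We make this choice so that $[hz]=h[z]$. Note that $d(z,[z]z^*)\le\Delta$.

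If a trajectory $v$ has a lift from $z$ to $z'$, its *label* is $g(v)=[z]^{-1}[z']$. Labels multiply under concatenation. Two trajectories with the same endpoints are homotopic exactly when their labels agree. The set $S=g(E)$ is finite because the action is proper.

### B. Bounded depth: From topology to one-shot optimization

In this subsection, we deform one trajectory into another by sweeping a junction from the initial time to the terminal time.

For $a,b\in\Omega_n$ with steps $a_i,b_i$, define the *splice*

$$
b|_ka=(b_0,\dots,b_{k-1},a_k,\dots,a_{n-1}),\qquad 0\le k\le n.
$$

A splice need not be a trajectory. We extend $C$ to all sequences of $n$ steps by evaluating $c_n$ at the end of the last step. Two such sequences are *$K$-close* if they have a common subsequence of length at least $n-K$.

**Lemma 1.** If $v$ and $v'$ are $K$-close, then

$$
|C(v)-C(v')|\le(2K+2)\|c\|. \tag{2}
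$$

Under Assumption 1, if $v$ is $K$-close to $b|_ka$, then there is $\hat v\in\Omega_n$ that is $2m$-close to $a|_kb$ and satisfies

$$
C(v)+C(\hat v)\le C(a)+C(b)+(2K+4m+4)\|c\|. \tag{3}
$$

*Proof.* The unmatched steps and the terminal costs contribute at most $(2K+2)\max_k\|c_k\|_\infty$. A matched step moves by at most $K$ time indices. Hence, at most $2K$ matched steps cross between any two consecutive times. Their total contribution is at most $2K$ times the sum in (1), which proves (2).

To obtain $\hat v$, insert a $2m$-step connection at the junction of $a|_kb$ and keep the first $n$ steps. Now apply (2) twice and use $C(b|_ka)+C(a|_kb)=C(a)+C(b)$. ∎

As the junction moves, it accumulates the difference in winding between $a$ and $b$. We remove this winding by carrying it to the free terminal state in small packets. In a nonabelian group, each packet generates further packets on its way. The next lemma shows that this recursion has boundedly many levels in a virtually nilpotent group.

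**Lemma 2.** Suppose that Assumptions 1 and 2 hold and $\Gamma$ is virtually nilpotent. There is $K$, depending only on the system, such that any $a,b\in\Omega_n$ are joined by a deformation in $\Omega_n$ in which every trajectory is $K$-close to some splice $b|_ka$.

*Proof. Step 1: Finite sets of labels.* Let $N_0=\Gamma$, and let $N_1$ be a normal nilpotent subgroup of finite index. Put $N_{i+1}=[N_1,N_i]$ for $i\ge1$, and choose $\nu$ with $N_{\nu+1}=\{1\}$. Each $N_i$ is normal in $\Gamma$. Since $N_1$ acts trivially by conjugation on $N_i/N_{i+1}$, all $\Gamma$-orbits in this quotient are finite.

We construct finite sets $R_i\subseteq N_i$ containing $1$, with conjugation-invariant images in $N_i/N_{i+1}$, such that

$$
S^{-1}S\subseteq R_0,\qquad s^{-1}R_is\subseteq R_iR_{i+1}\quad(s\in S,\ 0\le i\le\nu), \tag{4}
$$

where $R_{\nu+1}=\{1\}$. To obtain $R_0$, enlarge $S^{-1}S$ until its image is invariant. Given $R_i$, write each $s^{-1}hs$, for $h\in R_i$ and $s\in S$, as $h'h''$ with $h'\in R_i$ and $h''\in N_{i+1}$. To obtain $R_{i+1}$, collect $1$ and these finitely many $h''$, and enlarge in the same way. Let $F=\bigcup_{i\le\nu}R_iR_{i+1}$.

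*Step 2: Bridges.* For states $x,y$ and $h\in F$, we define a trajectory $B(x,h,y)$ from $x$ to $y$ with label $h$, called a *bridge*. It goes to $x^*$ in $m$ steps, runs a loop, rests, and goes to $y$ in $m$ steps.

The class of the required loop lies in the finite set $(S^m)^{-1}F(S^m)^{-1}$. Fixing one loop for each class, we obtain a bound $\ell$ on the number of steps other than $o$ in any bridge. We choose the resting times so that all bridges have the same length $W\ge\max\{\ell,W(2\ell+1)\}$.

Assumption 2 gives two moves, provided that all bridge labels lie in $F$. For steps $e$ from $x$ to $x'$ and $e'$ from $y$ to $y'$, a *slide* is

$$
B(x,h,y)\,e'\simeq e\,B(x',h',y'),\qquad h\,g(e')=g(e)\,h'. \tag{5}
$$

A *transfer* is

$$
B(x,h_1,y)B(y,h_2,y)\simeq B(x,h_1',y)B(y,h_2',y),\qquad h_1h_2=h_1'h_2'. \tag{6}
$$

We work with trajectories obtained by inserting bridges into a splice. Each of them represents the element of $\Omega_n$ formed by its first $n$ steps. Slides and transfers then induce deformations in $\Omega_n$. Appending or deleting a bridge after the last step of the splice has no effect in $\Omega_n$.

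*Step 3: Removing a label.* Let $x_0,\dots,x_n$ be the states of $a$. We prove the following claim by backward induction on $i$. If $h\in R_i$ and $p,ph\in F$, then the operations above transform

$$
B(x,ph,x_k)\,a_k\cdots a_{n-1}\quad\text{into}\quad B(x,p,x_k)\,a_k\cdots a_{n-1},
$$

with at most $\nu+1-i$ additional bridges present at any time.

For $i=\nu+1$, there is nothing to do. For $i\le\nu$, append $B(x_n,1,x_n)$ and slide it backward until it meets the first bridge. Its label remains $1$. A transfer changes the two labels from $(ph,1)$ to $(p,h)$.

Now slide the second bridge forward. Suppose that its label is $h_j\in R_i$ before it passes $a_j$. By (4), its label afterward is

$$
g(a_j)^{-1}h_j\,g(a_j)=h_{j+1}h'',\qquad h_{j+1}\in R_i,\quad h''\in R_{i+1}.
$$

The claim for $i+1$ removes $h''$, using at most $\nu-i$ further bridges. Once the second bridge has passed $a_{n-1}$, delete it. This proves the claim.

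*Step 4: The sweep.* Let $y_0,\dots,y_n$ be the states of $b$. Append $B(x_n,1,x_n)$ to $a$ and slide it to the beginning. For $k=0,\dots,n-1$, perform the slide

$$
B(y_k,1,x_k)\,a_k\simeq b_k\,B\big(y_{k+1},g(b_k)^{-1}g(a_k),x_{k+1}\big),
$$

and reset the label to $1$ by the claim for $i=0$. The final trajectory represents $b$.

At most $\nu+2$ bridges are ever present, and each move involves at most one step of the current splice. Thus, $K=(\nu+2)W+1$ suffices. ∎

**Theorem 1.** Suppose that Assumptions 1 and 2 hold and $\Gamma$ is virtually nilpotent. There is $K_0$, depending only on the system, such that $\mathcal D\le K_0\|c\|$ for all horizons, initial states, and continuous costs.

*Proof.* Apply Lemma 2 with $b$ a global minimizer. Since $C(\hat v)\ge C(b)$, inequality (3) gives $C(v)\le C(a)+(2K+4m+4)\|c\|$ along the whole deformation. ∎

### C. Bounded depth: From one-shot optimization to topology

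We now prove the converse. A group is *ICC* if every element other than $1$ has infinitely many conjugates. We use two known facts.

- A finitely generated group that is not virtually nilpotent has a nontrivial ICC quotient. This is due to Duguid and McLain; see [19, Theorem 1].
- No group is a finite union of cosets of subgroups of infinite index [20].

Let $G$ be an ICC group with a finite symmetric generating set $\Sigma_0\ni1$, and let $\Sigma\supseteq\Sigma_0$ be a finite subset of $G$. Consider a nonempty word $w=(w_1,\dots,w_\ell)$ over $\Sigma_0$. A sequence $y=(y_0,\dots,y_\ell)$ in $G$ has a *defect* at $i$ if $y_{i-1}^{-1}y_i\ne w_i$. Let $Y_D(w)$ be the set of sequences with at most $D$ defects and with all increments $y_{i-1}^{-1}y_i$ in $\Sigma$.

The next lemma constructs a word through which no winding can be carried with boundedly many defects, whatever procedure is used.

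**Lemma 3.** For every integer $D\ge0$, there are a nonempty word $w$ and a map $\Phi:Y_D(w)\to G$ such that:

1. $\Phi(hy)=h\Phi(y)$ for all $h\in G$;
2. $\Phi(y)=y_0$ if $y$ has no defect;
3. $\Phi(y)=\Phi(y')$ if $y$ and $y'$ differ in one coordinate.

*Proof.* For $D=0$, take any nonempty word and $\Phi(y)=y_0$. Property 3 holds because distinct sequences without defects differ in every coordinate.

Suppose that $(w,\Phi)$ works for $D$. Let $\ell$ be the length of $w$, and let $\bar w\in G$ be its product. The set $F_0=\{y_0^{-1}\Phi(y):y\in Y_D(w)\}$ is finite by property 1. Define

$$
F_1=F_0^{-1}\Sigma^\ell\bar w^{-1},\qquad F_2=\Sigma\Sigma^{-1}F_0.
$$

For $h_1\in F_1$ and $h_2\in F_2\setminus\{1\}$, the set of solutions $p$ of $ph_2p^{-1}=h_1$ is empty or a coset of the centralizer of $h_2$. This centralizer has infinite index. Hence, there is $p\in G$ with

$$
F_1\cap pF_2p^{-1}\subseteq\{1\}. \tag{7}
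$$

Choose a nonempty word $w'$ with product $\bar w^{-1}p$. We show that $ww'w$ works for $D+1$.

For $y\in Y_{D+1}(ww'w)$, let $y^L$ and $y^R$ be its first and last $\ell+1$ coordinates. These two index sets are disjoint. Define

$$
\Phi_L(y)=\Phi(y^L),\qquad \Phi_R(y)=\Phi(y^R)p^{-1},
$$

each when the corresponding part has at most $D$ defects. At least one of them is defined. If only one is defined, let $\Phi'(y)$ be that value. If both are defined, put $\tau(y)=\Phi_L(y)^{-1}\Phi_R(y)$ and

$$
\Phi'(y)=\begin{cases}\Phi_R(y),&\tau(y)\in F_1,\\ \Phi_L(y),&\text{otherwise.}\end{cases}
$$

Properties 1 and 2 for $\Phi'$ are immediate.

Let $y$ and $y'$ differ in one coordinate. Each of $\Phi_L,\Phi_R$ takes the same value at $y$ and $y'$ whenever it is defined at both. Thus, property 3 holds if the same maps are defined at both points. At most one of the two parts changes, so we may otherwise assume that both maps are defined at $y$ and only one at $y'$.

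*Case 1: $\Phi_L(y')$ is undefined.* All defects of $y'$ lie in its left part. Therefore, $\Phi_R(y)=\Phi_R(y')=y'_\ell\bar w^{-1}$. Since $y_0=y_0'$ or $y_\ell=y_\ell'$, we have $y_0^{-1}y_\ell'\in\Sigma^\ell$. It follows that $\tau(y)\in F_1$, and so $\Phi'(y)=\Phi_R(y)=\Phi'(y')$.

*Case 2: $\Phi_R(y')$ is undefined.* All defects of $y'$ lie in its right part, whose first index we call $j$. Then $\Phi_L(y)=\Phi_L(y')=y_0'=y_j'p^{-1}$. Since $y_j=y_j'$ or $y_{j+1}=y_{j+1}'$, we have $(y_j')^{-1}y_j\in\Sigma\Sigma^{-1}$. Consequently,

$$
\tau(y)=p\,(y_j')^{-1}\Phi(y^R)\,p^{-1}\in pF_2p^{-1}.
$$

By (7), either $\tau(y)\notin F_1$ or $\tau(y)=1$. In both situations, $\Phi'(y)=\Phi_L(y)=\Phi'(y')$. ∎

**Theorem 2.** Suppose that Assumption 3 holds and $\Gamma$ is not virtually nilpotent. For $x_0=x^*$, the depth $\mathcal D$ is unbounded over horizons and continuous costs with $\|c\|\le2$. This remains true if the sum in (1) is required to be below any given positive number.

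*Proof. Step 1: The costs.* Let $\varphi:\Gamma\to G$ be a nontrivial ICC quotient. Fix a loop $\gamma$ with $\varphi(g(\gamma))\ne1$, and let $\ell_0$ be its length. Let $S_0\ni1$ be a finite symmetric generating set of $\Gamma$. Choose $r>0$ such that $d(z,hz)>4r$ for all $z\in\tilde X$ and $h\ne1$. Choose $\kappa\ge r$ that satisfies Assumption 3 for all elements of $S_0$.

Given $H\ge2\ell_0$, set $\eta=\min\{1,r^2/(24\kappa)\}$ and $D=\lceil H/\eta\rceil$. Apply Lemma 3 with $\Sigma_0=\varphi(S_0)$ and

$$
\Sigma=\varphi\big(\{h:d(z^*,hz^*)\le2\kappa+HL+2\Delta+r\}\big).
$$

This gives a word $w$ of length $\ell$ and a map $\Phi$. The integer $T$ is now chosen large in terms of all these quantities.

Define a reference trajectory that rests for $\ell_0$ steps and then runs $\ell$ blocks. Block $i$ is a $T$-step loop with steps of size at most $\kappa/T$, whose class lies in $S_0$ and maps to $w_i$. Let $n=\ell_0+\ell T$, and let $\bar x_k$ be the reference states. With $\psi(s)=\min\{1,\max\{0,s-1\}\}$, define

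$$
c_k(e)=\psi\Big(\frac{T|e|}{\kappa}\Big)+\frac{d(x,\bar x_k)}{T}\quad\text{for }e=(x,u),\qquad c_n(x)=\frac{d(x,x^*)}{T}.
$$

These costs lie in $[0,1+\Delta/T]$, and the sum in (1) is at most $\ell\kappa/T$. The reference has cost zero.

*Step 2: Trajectories of low cost have few defects.* Let $C(v)\le H$, and let $z_k$ be the states of $v$ lifted from $z^*$. Put $k_i=\ell_0+iT$ and $y_i(v)=\varphi([z_{k_i}])$. Call a step *fast* if its size is at least $2\kappa/T$. There are at most $H$ fast steps, so

$$
d(z_{k_{i-1}},z_{k_i})\le2\kappa+HL. \tag{8}
$$

Call block $i$ *good* if it has no fast step and $d(x_k,\bar x_k)<r$ for $k_{i-1}\le k\le k_i$. In a block without fast steps, this distance changes by at most $3\kappa/T$ per step. If it reaches $r$, then it is at least $r/2$ during at least $rT/(12\kappa)$ steps of the block. Thus, every block that is not good costs at least $\eta$, and there are at most $D$ such blocks.

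During a good block, $z_k$ stays within $r$ of a single lift of the reference, because distinct lifts are more than $4r$ apart. Hence, $y(v)$ has no defect at that block. Together with (8), this gives $y(v)\in Y_D(w)$.

*Step 3: An invariant.* Suppose that also $C(v')\le H$, and that the lifted states of $v'$ are within $r$ of those of $v$. At either end of a good block of $v$, both lifted states are within $2r$ of the same point of $\Gamma z^*$. Therefore, $y(v)$ and $y(v')$ agree there.

Change the other coordinates of $y(v)$ to those of $y(v')$, one at a time. The good blocks of $v$ remain free of defects, and all increments remain in $\Sigma$ by (8). Lemma 3 gives $\Phi(y(v))=\Phi(y(v'))$. Since lifts depend continuously on trajectories, $\Phi\circ y$ is constant along every deformation in $\{C\le H\}$.

A global minimizer has cost zero. It thus has the reference states and steps of size at most $\kappa/T$, so its lifted states are those of the reference. Its invariant is $1$.

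Let $a$ be the reference with its initial rest replaced by $\gamma$. Then $C(a)\le2\ell_0$, and the invariant of $a$ is $\varphi(g(\gamma))\ne1$. Therefore, $\mathcal D\ge H-2\ell_0$. This proves the theorem, since $\ell_0$ does not depend on $H$. ∎

**Corollary 1.** Under Assumptions 1–3, the following are equivalent:

1. There is $K_0$ such that $\mathcal D\le K_0\|c\|$ for all horizons, initial states, and continuous costs.
2. The group $\pi_1(X)$ is virtually nilpotent.
3. The number of homotopy classes of $n$-step loops is bounded by a polynomial in $n$.

*Proof.* Theorems 1 and 2 show that the first two statements are equivalent. Fix a word metric on $\Gamma$. By Assumption 1 and the finiteness of $S$, the classes of $n$-step loops contain a ball of radius $n/K$ and lie in a ball of radius $Kn$, for some $K$. By Gromov's theorem [21], a finitely generated group has polynomial growth exactly when it is virtually nilpotent. ∎

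### D. Linear depth: Free quotients

The whole range of $C$ has length at most $2(n+1)\|c\|$. We next show that a free quotient produces a barrier and an optimality gap that are both of this order.

**Theorem 3.** Suppose that Assumption 1 holds and $\Gamma$ maps onto $\mathbb F_2$. Let $x_0=x^*$ and $c_n=0$. There are a continuous time-invariant stage cost and $\delta>0$ with the following property. For all large $n$, there is $a\in\Omega_n$ such that every deformation in $\Omega_n$ from $a$ to $\{C\le C^*+\delta n\}$ meets $\{C\ge C(a)+\delta n\}$.

*Proof.* Let $\varphi:\Gamma\to\mathbb F_2=\langle\alpha_1,\alpha_2\rangle$ be surjective. Let $\chi(h)$ be the exponent sum of $\alpha_1$ in $\varphi(h)$. With $\omega(z)=\max\{0,1+\Delta-d(z,z^*)\}$, define

$$
\Theta(z)=\frac{\sum_h\chi(h)\,\omega(h^{-1}z)}{\sum_h\omega(h^{-1}z)}.
$$

This function is continuous. It satisfies $\Theta(hz)=\Theta(z)+\chi(h)$ and $\Theta(z)=\chi([z])+O(1)$. The *gain* of a trajectory is the increase of $\Theta$ along any lift. Let the cost of a step be minus its gain.

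Let $P(j)$ be the largest gain of a $j$-step trajectory from any state. This sequence is subadditive, so $\rho=\lim P(j)/j$ exists and $P(j)\ge\rho j$. Closing a maximizer with $2m$ steps and repeating it shows that $P(j)\le\rho j+O(1)$. Repeating a loop with $\chi=1$ shows that $\rho>0$. By Assumption 1, the best $j$-step gain from $x^*$ is also $\rho j+O(1)$.

The *word* of a trajectory at time $k$ is the reduced word $\varphi([z_k])$, where $z_0=z^*$. Choose $K_1\ge1$ such that $d(z,z')\le2L+1$ implies that $\varphi([z])$ and $\varphi([z'])$ are within distance $K_1$ in the Cayley tree.

Take two loops of a common length $\ell_1$, with images $\alpha_2$ and $\alpha_2^{-1}$. Fix $0<\epsilon<\min\{1/(8\ell_1),\rho/4\}$, and let $j=\lfloor\epsilon n\rfloor$. Let $a$ run one of these loops $j$ times and then maximize the gain over the remaining steps. Choose the loop so that the two resulting words do not cancel. Then the final word of $a$ begins with $\zeta=\alpha_2^{\pm j}$, and its gain is at least $3\rho n/4$ for large $n$.

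Let $U\subseteq\Omega_n$ consist of the trajectories whose final word begins with $\zeta$. Subdivide a deformation that leaves $U$ so that consecutive final words are within distance $K_1$. Just before it leaves $U$, the final word has length at most $j+K_1$. The gain is then below $\rho n/2$, so the cost is at least $C(a)+\rho n/4$.

Finally, the word of any trajectory in $U$ passes within $K_1$ of $\zeta$ at some time $k\ge j/K_1-1$. Its gain up to that time is $O(1)$, so its total gain is at most $\rho(n-k)+O(1)$. Hence, $C\ge C^*+\rho j/K_1-O(1)$ on $U$. Take $\delta=\min\{\rho/4,\rho\epsilon/(2K_1)\}$. ∎

### E. Examples

We now verify the assumptions. In the systems below, inputs are held constant over unit time intervals. A step is admissible if its input obeys the stated bound and its arc stays in $X$.

**Proposition 1.** Assumptions 1–3 hold for:

1. $\dot x=u$ with $\|u\|\le1$, on a compact connected domain in $\mathbb R^N$ with smooth boundary;
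2. $\dot x=\sum_iu_i\xi_i(x)$ with $\|u\|\le1$, on a closed connected manifold, where the smooth fields $\xi_i$ are bracket generating;
3. $\dot q=p$, $\dot p=u$ with $\|u\|_\infty\le\bar u$, on $\mathbb T^N\times[-1,1]^N$, where $\bar u>0$ and $x^*$ has zero velocity.

*Proof.* For system 3, the dynamics are linear and the constraints are convex in the universal cover. Linear interpolation of lifts gives Assumption 2. Braking to zero velocity, and the reverse maneuver, take boundedly many steps. For large $T$, the $T$ inputs $(b/(T-1),0,\dots,0,-b/(T-1))$ give a rest-to-rest displacement $b$ with steps of size $O(\|b\|/T)$. Assumptions 1 and 3 follow.

For systems 1 and 2, we use a discrete form of the path-lifting argument for driftless systems [22]. A step with input $u$ can be split into two steps with inputs $su$ and $(1-s)u$. Hence, $(u,0)\simeq(0,u)$, and Assumption 3 follows from Assumption 1 by subdivision.

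We first construct a *local planner*. This is a trajectory $\sigma(x,y)$ from $x$ to $y$ of a fixed length $m_0$. It must be defined and continuous for all sufficiently close $x,y$, and satisfy $\sigma(x,x)\simeq0^{m_0}$.

For system 1, let $\xi$ be a smooth field that points strictly inward on the boundary. Move along straight segments from $x$ to $x+\Lambda\|x-y\|\xi(x)$ and then to $y$. For a large fixed $\Lambda$ and close $x,y$, both segments lie in $X$.

For system 2, fix a state $x$. The proof of the Chow–Rashevskii theorem [23, Ch. 3] gives an input sequence, interior to the input constraints, at which the endpoint map from $x$ is a submersion. Append its reversal with negated inputs. The resulting sequence returns every state to itself, and its endpoint map is a submersion from all states near $x$.

By compactness, a finite concatenation of such sequences has both properties at every state. The implicit function theorem, applied orthogonally to the kernel of the differential, gives $\sigma$. Scaling all inputs to zero gives $\sigma(x,x)\simeq0^{m_0}$.

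For a path $\alpha:[0,1]\to X$ and large $J$, let $P_J(\alpha)$ be the concatenation of the trajectories $\sigma(\alpha((i-1)/J),\alpha(i/J))$. It is homotopic to $\alpha$ and depends continuously on $\alpha$. One value of $J$ serves all shortest paths, so Assumption 1 holds.

For Assumption 2, move all rest steps to the end. It then suffices to treat homotopic trajectories $v,v'$ of length $\ell$, followed by zero inputs. Let $\alpha_v$ be the arc of $v$. Stop $v$ at a continuously varying time, and complete the remaining arc with $P_J$. This gives

$$
v\,0^{Jm_0}\simeq0^\ell P_J(\alpha_v),
$$

and likewise for $v'$. A homotopy from $\alpha_v$ to $\alpha_{v'}$ gives $P_J(\alpha_v)\simeq P_J(\alpha_{v'})$ for all large $J$.

Since $X$ is a Euclidean neighborhood retract, nearby pairs have uniformly close homotopies. The homotopic pairs of length $\ell$ form a compact set, so one $J$ serves them all. Take $W(\ell)=\ell+Jm_0$. ∎

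*Example 1:* For system 1 in a disc with $k$ holes, $\Gamma$ is free of rank $k$. The depth is uniformly bounded for $k\le1$ and can be linear for $k\ge2$. The cost in Theorem 3 rewards laps around one obstacle. A trajectory that first circles a second obstacle cannot undo this detour without giving up a fixed fraction of its laps. In contrast, a three-dimensional ball with any number of disjoint spherical obstacles is simply connected, so its depth is uniformly bounded.

*Example 2:* The depth is uniformly bounded for system 3, and for system 2 on $SO(3)$ or on a compact quotient of the Heisenberg group. For system 2 on a closed orientable surface of genus at least two, it can be linear.

**Remark 2.** The number of local minima does not detect this distinction. For system 2 on any manifold, a stage cost $c(u)$ with two strict local minima of different values gives at least $2^n-1$ spurious local minimizers.

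## III. Problem under a Feedback Policy

### A. Dynamic programming

Let $J_k$ be the optimal cost-to-go, and let $Q_k(x,u)=c_k(x,u)+J_{k+1}(f(x,u))$. A *feedback law* assigns an admissible input to each state. We allow discontinuous laws and use the uniform distance between them. For the systems in Proposition 1, the set of laws is path-connected, since every law can be scaled to zero.

**Proposition 2.** Under Assumption 1, the oscillation of each $Q_k(x,\cdot)$ is at most $(4m+4)\|c\|$. Suppose also that the set of feedback laws is path-connected. Then every policy is joined to an optimal policy by a path on which the cost exceeds its initial value by at most $(4m+4)\|c\|$.

*Proof.* From $x$, steer to $y$ in $2m$ steps, follow an optimal trajectory from $y$, and truncate at the horizon. By (2), $J_k(x)\le J_k(y)+(4m+2)\|c\|$. This gives the first claim.

Now move the laws at times $n-1,\dots,0$ to optimal laws, in that order. While law $k$ moves, the state $x_k$ and the earlier costs are those of the original policy. The remaining cost is $Q_k(x_k,u)$ for some admissible $u$, whereas it was originally at least $\min_uQ_k(x_k,u)$. The second claim follows. ∎

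### B. Parameterized policies

**Corollary 2.** In the setting of Theorem 3, consider admissible policies $\mu_{k,\theta}(x)$ that are jointly continuous in $(\theta,x)$. Suppose that $\theta^0$ generates the trajectory $a$. Then every continuous parameter path from $\theta^0$ to cost at most $C^*+\delta n$ raises the cost by at least $\delta n$ at some point.

*Proof.* The generated trajectories form a deformation in $\Omega_n$. ∎

**Remark 3.** Corollary 2 covers continuous neural policies of any size. For a fixed initial state, DP therefore has a route to the optimum with a bounded barrier that no continuous parameterization can reproduce.

## IV. Roadmap Problem under Randomized Local Search

### A. Problem Formulation

A *roadmap* is a finite connected simple graph. The states are its vertices, which form the set $V$. A step either waits or moves to a neighbor. Let $X$ be the complex obtained by attaching a disc to every cycle of length three or four, and let $\Gamma=\pi_1(X)$. For a rectangular grid with $k$ well-separated interior vertices removed, $\Gamma$ is free of rank $k$. DP solves (P) on any roadmap in $O(n|E|)$ operations.

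In this section, a deformation is a finite sequence of trajectories in which consecutive members differ at one waypoint. Assumption 1 is immediate.

For Assumption 2, observe that a single waypoint change can:

- exchange a wait with an adjacent step;
- replace a backtrack by two waits;
- replace two sides of a triangle by a wait and the third side;
- replace two consecutive sides of a square by the other two.

Given enough waits, these moves and their inverses realize every edge-path homotopy in $X$. Only finitely many pairs of edge paths have length at most $\ell$, so Assumption 2 holds.

The proofs of Lemmas 1 and 2 apply unchanged. So does the proof of Theorem 3, because one waypoint change moves the lifted terminal state by at most $2L$.

**Definition 2 (Metropolis algorithm).** Given $v\in\Omega_n$, choose $k\in\{1,\dots,n\}$ and a vertex uniformly at random, and replace waypoint $k$ by that vertex. If the result $v'$ is a trajectory, accept it with probability $\frac12\min\{1,e^{-\beta(C(v')-C(v))}\}$. Otherwise, keep $v$.

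This chain is lazy and reversible with respect to $\mu(v)\propto e^{-\beta C(v)}$. We write $P$ for its transition matrix and $v_t$ for its iterates.

### B. Polynomial time

**Theorem 4.** For a roadmap with virtually nilpotent $\Gamma$, there is $K_2$ with the following property. For all $n$, $x_0$, $\beta>0$, costs with $\|c\|\le1$, and initial trajectories,

$$
\mathbb E[C(v_t)]\le C^*+\frac{n\log|V|}{\beta}+1\qquad\text{whenever }t\ge(2ne^\beta)^{K_2}.
$$

In particular, $\beta=\log n$ gives an excess cost of $O(1/\log n)$ per stage in polynomial time.

*Proof.* We use the canonical path bound [18]. Suppose that each pair $(a,b)$ is joined by a simple path of at most $\Lambda$ transitions. Then the spectral gap satisfies

$$
\frac1{\mathrm{gap}}\le\Lambda\max_{(v,v')}\frac{1}{\mu(v)P(v,v')}\sum_{(a,b)\text{ using }(v,v')}\mu(a)\mu(b). \tag{9}
$$

Take the paths of Lemma 2 and erase their loops. If $M_i$ bounds the number of moves in Step 3 at level $i$, then we may take $M_{\nu+1}=0$ and $M_i=2n+1+nM_{i+1}$. There are finitely many moves (5) and (6), so each takes boundedly many waypoint changes. Hence, $\Lambda=O(n^{\nu+2})$.

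To bound the sum in (9), we encode each pair by a complementary trajectory, following [17]. If the path for $(a,b)$ visits $v$, then Lemma 1 supplies $k$ and $\hat v$ with

$$
\mu(a)\mu(b)\le e^{(2K+4m+4)\beta}\mu(v)\mu(\hat v).
$$

At most $(n^2|E|)^K$ sequences are $K$-close to a given one. Moreover, $k$ and the two splices determine $(a,b)$. Thus, each triple $(v,\hat v,k)$ arises from at most $(n^2|E|)^{K+2m}$ pairs. Summing over $\hat v$ and $k$ bounds the sum in (9) by

$$
(n+1)(n^2|E|)^{K+2m}e^{(2K+4m+4)\beta}\mu(v).
$$

Every waypoint change has probability at least $e^{-4\beta}/(2n|V|)$. Therefore, $1/\mathrm{gap}\le(2ne^\beta)^{O(1)}$.

The total variation distance from $\mu$ at time $t$ is at most $e^{-t\,\mathrm{gap}}/\min\mu$, and $\log(1/\min\mu)\le n\log|V|+2\beta(n+1)$. For large $K_2$, this gives $\mathbb E[C(v_t)]\le\mathbb E_\mu[C]+1$. Finally, $\beta(\mathbb E_\mu[C]-C^*)$ is at most the entropy of $\mu$, which is at most $n\log|V|$. ∎

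### C. Exponential time

**Theorem 5.** Consider a roadmap whose group $\Gamma$ maps onto $\mathbb F_2$, and let $x_0=x^*$. There are a time-invariant cost with $\|c\|\le1$ and $\delta>0$ with the following property. For all large $n$ and every fixed $\beta\ge0$, there is an initial trajectory from which the probability of reaching $\{C\le C^*+\delta n\}$ within $e^{\delta n}$ iterations is at most $e^{-\delta n}$.

*Proof.* Rescale the cost of Theorem 3 so that $\|c\|\le1$. Let $\delta_1$ and $\rho$ be the rescaled constants of that theorem and its proof. Put $\beta_0=(1+\log|V|)/\delta_1$. We will choose $\delta\le\delta_1$, and we write $Z=\{C\le C^*+\delta n\}$.

*Case 1: $\beta\ge\beta_0$.* Start at the trajectory $a$ of Theorem 3. To reach $Z$, the chain must visit some $v$ with $C(v)\ge C(a)+\delta_1n$. For each such $v$, reversibility gives

$$
P^t(a,v)\le\mu(v)/\mu(a)\le e^{-\beta\delta_1n}.
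$$

There are at most $|V|^n$ trajectories. Hence, the probability of reaching $Z$ by time $t$ is at most $te^{-n}$.

*Case 2: $\beta\le\beta_0$.* Let $\epsilon=1/(8|V|e^{\beta_0})$ and $j=\lfloor\epsilon n\rfloor$, and require $\delta\le\rho\epsilon/2$. A trajectory with $i$ waits has gain at most $\rho(n-i)+O(1)$. Thus, for large $n$, each $v\in Z$ has at most $j$ waits.

For $v\in Z$ and a set $I$ of $j$ times, let $v^I$ wait at the times in $I$ and otherwise execute the first $n-j$ steps of $v$. Then $C(v^I)\le C(v)+j$, and $v^I$ has at most $2j$ waits. Each trajectory arises from at most $4^j|V|^j$ pairs $(v,I)$. Therefore,

$$
\binom nj\mu(Z)\le(4|V|e^{\beta_0})^j.
$$

Since $\binom nj\ge\epsilon^{-j}$, we obtain $\mu(Z)\le2^{-j}$. A chain started from $\mu$ reaches $Z$ by time $t$ with probability at most $(t+1)2^{-j}$. The same bound then holds for some initial trajectory.

Taking $t=\lfloor e^{\delta n}\rfloor$ with $\delta$ sufficiently small completes both cases. ∎

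## V. Conclusion

We compared the one-shot optimization with DP through the depth of their spurious solutions. Under three steering assumptions, and for bounded costs of bounded variation in time, the one-shot depth is bounded independently of the horizon exactly when the fundamental group of the state space is virtually nilpotent. Exact DP has bounded barriers for every topology. On roadmaps, virtually nilpotent groups give polynomial-time Metropolis search, while free quotients can force exponential time.

Our constants depend on the system and may grow quickly with its dimension. The running-time bounds are proved only for finite roadmaps. The costs in Theorem 2 vary in time, although by an arbitrarily small amount. For exactly time-invariant costs, our results settle the virtually nilpotent groups and the groups that map onto $\mathbb F_2$, which include those of all smooth planar domains. The remaining groups, rapidly varying costs, and underactuated systems with drift that violate the steering assumptions are left open.
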